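# Trading Width for Size in Resolution with Co-Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution for logic programs with co-facts remembers only the ancestors of the current atom. Hence, a derivation can be exponentially larger than the proof by bounded coinduction which it implements. We ask how much of this gap can be closed by rewriting the program. Inputs are databases of facts, and the *width* of a derivation is the largest number of data constants in one clause instance.

We give a transformation, independent of the database and preserving declarative semantics, after which coinductive hypotheses act as a table. Consider a finite proof by bounded coinduction with $N$ atoms and at most $\kappa$ data constants per clause instance, whose consistent set has $n$ atoms and directed separation number $w$. For each $k$, it yields a derivation of width $3\kappa k$ and size $O(N^4(4n/w)^{\lceil w/k\rceil})$.

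We prove matching lower bounds for the predicate which defines infinite binary trees. They hold for every program which is sound on all finite databases, whatever its auxiliary predicates, function symbols and co-facts. At width $k$, the size is at least $2^{w/k-2}$ on every rooted graph of separation number $w$. On suitable graphs it is $(2n/w)^{\Omega(w/k)}$, for $k$ up to a fixed fraction of $w$. Finally, we exhibit an inductive predicate for which, at constant width, co-facts reduce the size of derivations from exponential to polynomial. All bounds concern the size of derivations, rather than the time needed to find them.

## 1 Introduction

A logic program with co-facts, as introduced by Ancona, Dagnino and Zucca [3], denotes a fixed point which may lie strictly between the least and the greatest one. There are two ways to establish that an atom belongs to it. The *bounded coinduction principle* asks for a consistent set of atoms, each of which has a finite proof when co-facts are read as facts. *Resolution* unfolds the atom, closes a branch when an ancestor is met again, and checks the repeated atom by SLD resolution with the co-facts. If the consistent set is required to be finite, the two methods prove the same atoms [9].

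Their costs, however, are very different. Consider the following program, whose second line is a co-fact.

```prolog
tree(X) :- node(X,Y,Z), tree(Y), tree(Z).
.tree(_)
```

Given a database of `node` facts, `tree(a)` holds if an infinite binary tree can be unfolded from `a`. This is the recursive skeleton of predicates such as `all_pos` and `max` of [3], moved from lists to graphs.

Take the facts $\mathtt{node}(a_i,a_{i+1},a_{i+1})$ for $1\le i<n$, and $\mathtt{node}(a_n,a_n,a_n)$. A proof of $\mathtt{tree}(a_1)$ by bounded coinduction mentions each $a_i$ a constant number of times. A derivation by resolution has at least $2^{n-1}$ nodes, since coinductive hypotheses are local to a branch, and nothing proved in the left branch is available in the right one. In general the SLD checks add a second source of repetition, since each of them starts from scratch.

Such examples only show that one particular program is slow. In this paper we ask whether the cost can be avoided by writing a *different* program for the same predicate, leaving the calculus as it is.

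One solution is to pass around, as an argument, a list of all the vertices. Then the table of proved atoms is kept by the programmer, and the coinductive hypotheses play no role. To separate the two kinds of memory, we measure the *width* of a derivation, that is, the largest number of data constants in one of its clause instances. Counters, and any other terms without data constants, are free.

The answer depends on a graph parameter, the *directed separation number* $w$. It equals $1$ on acyclic graphs and is linear in the number of vertices on expanders.

- **Acyclic sharing can always be recovered.** A single transformation (Theorems 3.1 and 3.2) turns any finite proof by bounded coinduction into a derivation. If the proof has $N$ atoms and its consistent set has $n$ atoms, the size is $O(N^4(4n/w)^{\lceil w/k\rceil})$, and the width is at most $3k$ times that of the proof. The inductive part of the proof only affects the polynomial factor, and every SLD check takes one step.

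- **Cyclic sharing has a price which no program avoids.** Take any program which never derives a false `tree` atom, on any finite database. At width $k$ it needs size $2^{w/k-2}$ on *every* rooted binary graph of separation number $w$ (Theorem 4.1). On suitable graphs, for $k$ up to a fixed fraction of $w$, the exponent of the upper bound is reached up to a constant factor (Theorem 4.2).

- **Co-facts are useful for inductive predicates too.** For the inductive analogue of `tree`, there are acyclic databases on which the transformed program has derivations of polynomial size and constant width. At that width, every sound program without co-facts needs exponential size (Theorem 5.1).

The lower bounds require soundness also on databases with several `node` facts for the same vertex, as the usual notion of program equivalence does. They do not cover inputs given as rational terms.

Sect. 2 fixes the measures, and Sect. 3 presents the transformation. Sect. 4 proves the lower bounds for programs with co-facts, and Sect. 5 the one for programs without them. Sect. 6 discusses related work and open questions.

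## 2 Derivations and certificates

**Programs and databases.** Terms and atoms may be infinite, whereas those written in programs are finite. We fix one signature, containing all the auxiliary symbols used below and infinitely many *data constants*. Some predicates are *extensional*, and the others *intensional*.

A *program with co-facts* $\langle P,C\rangle$ consists of a finite set $P$ of definite clauses and a finite set $C$ of atoms, the co-facts. Data constants do not occur in $P$ or $C$, and clause heads and co-facts are intensional. A *database* $D$ is a finite set of extensional facts whose arguments are data constants.

Let $\mathit{Ind}(P)$ be the set of ground atoms with a finite proof tree in $P$. Relative to $P$, $C$ and $D$, a set $M$ of ground atoms is:

- *consistent* if each of its atoms is the head of a ground instance of a clause of $P\cup D$ whose body is in $M$;
- *bounded* if $M\subseteq\mathit{Ind}(P\cup D\cup C)$.

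The declarative semantics $\mathit{Gen}(P\cup D,C)$ is the largest set with both properties [3, 4]. The bounded coinduction principle is the fact that it includes every consistent and bounded set.

**Derivations.** We use the big-step calculus of [3] in ground form. A *derivation* of a ground atom $A$ is a finite tree labelled by ground atoms. Its nodes are of three kinds, named after the rules of that calculus.

- A *co-step* node is labelled by the head of a ground instance of a clause of $P\cup D$. It has a child for each body atom, which is a co-step or co-hyp node.
- A *co-hyp* node has the same label as a chosen proper ancestor, its *companion*. Its only child is a step node with that label. The subtree of this child is the *SLD check*.
- A *step* node is labelled by the head of a ground instance of a clause of $P\cup D\cup C$. It has a child for each body atom, which is a step node.

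The root is a co-step node labelled $A$. Note that companions are co-step nodes, and that extensional atoms label only leaves, and belong to $D$.

The calculus of [3] works with equations rather than ground instances. Applying a ground solution of the final equations to one of its derivations gives a tree as above. Conversely, given a tree for a finite goal, replace each clause instance by a fresh renaming of the clause. All the resulting sets of equations are solvable, since the tree provides a solution. In both directions, nodes correspond to applications of the rules (co-step), (co-hyp) and (step).

For a node $y$, let $\iota(y)$ be the set of data constants in its label. The *bag* $\beta(y)$ is the set of data constants in the labels of $y$ and of its children. The *size* of a derivation is its number of nodes, and its *width* is the largest cardinality of a bag.

The following facts are the ground form of results in [3, 9].

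**Lemma 2.1.**

1. *Replacing each co-hyp node by its child turns any subtree of a derivation into a finite proof tree in $P\cup D\cup C$. Size and width do not increase.*
2. *An atom which has a derivation belongs to $\mathit{Gen}(P\cup D,C)$.*
3. *Each atom of a finite, consistent and bounded set has a derivation.*

*Proof.* Point 1 is immediate. For point 2, the labels of co-step nodes form a consistent set, which is bounded by point 1. For point 3, expand atoms by clause instances witnessing consistency, until an atom is repeated on the branch. Then close the branch by a co-hyp node, with the SLD check provided by boundedness. ∎

**Certificates.** A ground clause instance is *enabled* if its extensional body atoms are in $D$. Its *premises* are its intensional body atoms. A *certificate* for an intensional atom $A_0$ is a finite proof by bounded coinduction, in which atoms are shared. It consists of:

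- a finite set $M\ni A_0$ of intensional atoms and, for each $A\in M$, an enabled instance of a clause of $P$ with head $A$ and premises in $M$;
- a sequence $B_1,\dots,B_N$ of distinct intensional atoms including $M$ and, for each $i$, an enabled instance of a clause of $P\cup C$ with head $B_i$ and premises among $B_1,\dots,B_{i-1}$.

Its *size* is $N$. Its *width* is the largest number of data constants in one of the chosen instances. Its *graph* has vertex set $M$, and an edge from each $A\in M$ to each premise chosen for $A$ in the first item.

**Separators.** We abbreviate "strongly connected component" by SCC. The *separation number* of a nonempty finite directed graph $G$ is the least $w$ with the following property. For each set $W$ of vertices there is a set $X$ of at most $w$ vertices such that every SCC of $G-X$ contains at most $|W|/2$ vertices of $W$.

This parameter is within a constant factor of one plus the directed treewidth [15, 18], a fact which we do not use. All logarithms are in base $2$.

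## 3 Hypotheses as tables

Given $\langle P,C\rangle$, we define a program with co-facts $\langle P^*,C^*\rangle$. As usual in meta-programming, intensional atoms of the original program are also used as terms. The auxiliary predicates are fresh, and $\underline m$ denotes the numeral $\mathtt s^m(\mathtt z)$.

For each clause of $P$ with head `A`, extensional body atoms `E1,...,Ej` and intensional body atoms `B1,...,Bm`, the program $P^*$ contains the following clauses, where `I` is a new variable.

```prolog
rule(co(A), [in(I,A),co(B1),...,co(Bm)]) :- nat(I), E1,...,Ej.
rule(in(s(I),A), [in(I,B1),...,in(I,Bm)]) :- E1,...,Ej.
```

For each co-fact `A` of $C$, and each intensional predicate `p` of $\langle P,C\rangle$, it contains, respectively:

```prolog
rule(in(s(I),A), []).
p(X1,...,Xr) :- prove([co(p(X1,...,Xr))]).
```

The remaining clauses are fixed. The last line is the only co-fact in $C^*$.

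```prolog
nat(z).            nat(s(I)) :- nat(I).
member(J,[J|_]).   member(J,[_|L]) :- member(J,L).
append([],T,T).    append([J|T1],T2,[J|T]) :- append(T1,T2,T).

needs([],[]).
needs([J|L],T) :- rule(J,T1), needs(L,T2), append(T1,T2,T).

use([]).
use([J|T]) :- member(J,L), hyp(L,_,_), use(T).

prove(T)      :- nat(I), chain(I,T).
chain(z,T)    :- use(T).
chain(s(I),T) :- hyp(L,I,T).
hyp(L,I,T)    :- needs(L,T1), prove(T1), chain(I,T).
.hyp(_,_,_)
```

We call *items* the terms $\mathtt{co}(A)$ and $\mathtt{in}(\underline m,A)$. The former claims that $A$ is in the declarative semantics. The latter claims that $A$ has a finite proof tree with co-facts, of height at most $m$. The predicate `rule` reduces an item to a list of items.

To prove a list `T` of items, the program goes down a chain of `hyp` atoms, each holding a *block* `L` of items. A block is justified in a side branch, and is then available to the rest of the chain *as an ancestor*. At the end of the chain, the items of `T` are looked up among the ancestors. The counter forces the chain to end, since `nat` has no co-fact.

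**Theorem 3.1 (Correctness).** *For each database $D$ and each ground atom $A$ whose predicate is an intensional predicate of $\langle P,C\rangle$,*
$$A\in\mathit{Gen}(P^*\cup D,C^*)\iff A\in\mathit{Gen}(P\cup D,C).$$

**Theorem 3.2 (Upper bound).** *Let $A_0$ have a certificate in $\langle P\cup D,C\rangle$ of size $N$ and width at most $\kappa$. Suppose that its graph has $n$ vertices and separation number at most $w\le n$. Then, for each integer $k\geq1$, the atom $A_0$ has a derivation in $\langle P^*\cup D,C^*\rangle$ of width at most $3\kappa k$ and size*
$$O\big(N^4\,(4n/w)^{\lceil w/k\rceil}\big).$$
*If the graph is acyclic, there is a derivation of width at most $3\kappa$ and size $O(N^4)$. In these derivations every SLD check has a single node. The hidden constants depend only on $P$.*

**An example.** For the database of Sect. 1, take one item per block. First come the items $\mathtt{in}(\underline 1,\mathtt{tree}(a_i))$, which are justified by the co-fact. Then come $\mathtt{co}(\mathtt{tree}(a_n)),\dots,\mathtt{co}(\mathtt{tree}(a_1))$, in this order. Each item only needs itself and earlier items, so each side branch consists of look-ups. The exponential tree has become a single chain.

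**Correctness proof.**

*Proof of Theorem 3.1.* Set $\Gamma=\mathit{Gen}(P^*\cup D,C^*)$. The predicates `nat`, `member`, `append`, `rule` and `needs` do not depend on `hyp`. Hence, in $\Gamma$ they have their inductive meaning. In particular, `nat` holds exactly for finite numerals.

($\Rightarrow$) Let $\mathcal J$ be the set of terms $J$ such that $\mathtt{member}(J,L)$ and $\mathtt{hyp}(L,I,T)$ are in $\Gamma$, for some $L,I,T$.

Suppose that $\mathtt{prove}(T)\in\Gamma$. By consistency, $\mathtt{chain}(\underline m,T)\in\Gamma$ for some $m$. If $m>0$, two more uses of consistency give $\mathtt{chain}(\underline{m-1},T)\in\Gamma$. Thus $\mathtt{use}(T)\in\Gamma$, and all elements of $T$ are in $\mathcal J$.

Applying this to the body of the clause for `hyp`, we see that each $J\in\mathcal J$ satisfies $\mathtt{rule}(J,T)$ for a list $T$ of elements of $\mathcal J$. By induction on $m$, it follows that $\mathtt{in}(\underline m,A)\in\mathcal J$ implies $A\in\mathit{Ind}(P\cup D\cup C)$. Therefore $D\cup\{A\mid\mathtt{co}(A)\in\mathcal J\}$ is consistent and bounded for the original program. It contains every atom of $\Gamma$ with an original intensional predicate, by the only clause of $P^*$ for that predicate.

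($\Leftarrow$) Let $\mathcal J$ consist of the following items, for $A$ intensional:

- $\mathtt{co}(A)$, when $A\in\mathit{Gen}(P\cup D,C)$;
- $\mathtt{in}(\underline m,A)$, when $A$ has a finite proof tree in $P\cup D\cup C$ with at most $m$ levels.

Again, each $J\in\mathcal J$ satisfies $\mathtt{rule}(J,T)$ for a list $T$ of elements of $\mathcal J$. Set $\mathcal H=\{\mathtt{hyp}([J],\mathtt z,[\,])\mid J\in\mathcal J\}$.

Using the counter `z` in the clause for `prove`, each atom of $\mathcal H$ has a finite partial proof tree in $P^*\cup D$ whose root is expanded and whose open leaves are in $\mathcal H$. The same holds for each $A$ with $\mathtt{co}(A)\in\mathcal J$. The labels of all these trees form a consistent set. This set is bounded, because the open leaves are instances of the co-fact. ∎

**Size proof.** Fix the certificate. We use the items $\mathtt{in}(\underline j,B_i)$ for $1\le i\le j\le N$, and $\mathtt{co}(A)$ for $A\in M$. There are at most $2N^2$ of them.

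The certificate assigns to each item $J$ a list $T(J)$ of such items, where $\mathtt{co}(A)$ uses $\mathtt{in}(\underline N,A)$. The atom $\mathtt{rule}(J,T(J))$ has a finite proof tree of size $O(N)$ in $P^*\cup D$. Together, $J$ and $T(J)$ contain at most $\kappa$ data constants.

A *schedule* is a partition of the items into blocks $L_1,\dots,L_t$, with indices $\mathit{end}(i)\in[i,t]$, such that:

- (a) for $J\in L_i$, all items of $T(J)$ are in $L_1\cup\dots\cup L_{\mathit{end}(i)}$;
- (b) if $i<j\le\mathit{end}(i)$, then $\mathit{end}(j)\le\mathit{end}(i)$.

We say that $i$ *encloses* $j$ if $i<j\le\mathit{end}(i)$. The *depth* of the schedule is the largest number of indices which enclose one index.

*Proof of Theorem 3.2.* Lemma 3.1 provides a schedule of small depth, and Lemma 3.2 turns it into a derivation. In the acyclic case, take $k=1$. ∎

**Lemma 3.1.** *There is a schedule whose blocks have at most $\min(k,N)$ items, and whose depth is at most $\lceil w/k\rceil\log(4n/w)$. If the graph is acyclic, there is one of depth $0$ with singleton blocks.*

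*Proof.* First list the `in` items as singleton blocks, by increasing numeral, with $\mathit{end}(i)=i$.

Let $H$ be the graph of the certificate. We list the `co` items of a set $U\subseteq M$ recursively, starting from $U=M$. Order the SCCs of $H[U]$ so that edges between different components go from later ones to earlier ones. For each component $S$, in this order, proceed as follows.

1. If $|S|\le w$, set $X=S$. Otherwise, choose $X\subseteq S$ with $|X|\le w$ such that each SCC of $H[S\setminus X]$ has at most $|S|/2$ vertices. Such an $X$ is obtained by intersecting with $S$ a separator for $W=S$, and it is nonempty.
2. List the items $\mathtt{co}(A)$, for $A\in X$, in at most $\lceil w/k\rceil$ blocks of at most $k$ items.
3. List $S\setminus X$ recursively.
4. For the blocks of step 2, let $\mathit{end}$ be the index of the last block listed for $S$.

The blocks listed for the components form nested or disjoint intervals, which gives (b). An edge leaving a component $S$ enters either an earlier component, or the set $X$ of a component containing $S$. In both cases its target is listed before $S$, which gives (a).

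A component at recursion level $j\ge0$ has at most $n/2^j$ vertices, and the recursion stops at components with at most $w$ vertices. Hence, there are at most $\lceil\log(n/w)\rceil+1\le\log(4n/w)$ levels. Each level contributes at most $\lceil w/k\rceil$ enclosing indices.

In the acyclic case all components are singletons, and no index encloses another. ∎

**Lemma 3.2.** *A schedule of depth $r$, whose blocks have at most $\min(k,N)$ items, yields a derivation of $A_0$ of size $O(N^42^r)$ and width at most $3\kappa k$. Its SLD checks have one node.*

*Proof.* Let $T_p$ be the concatenation of the lists $T(J)$ for $J\in L_p$. We describe a subderivation of $\mathtt{prove}(T)$ for an interval $[i,j]$, possibly empty with $j=i-1$, under three assumptions:

- $\mathit{end}(p)\le j$ for all $p\in[i,j]$;
- the items of $T$ are in $L_1\cup\dots\cup L_j$;
- for each $p<i$, an atom of shape $\mathtt{hyp}(L_p,\_,\_)$ labels an ancestor.

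Choose the counter $\underline{j-i+1}$, and go down the chain through the co-step nodes
$$\mathtt{hyp}(L_i,\underline{j-i},T),\ \dots,\ \mathtt{hyp}(L_j,\underline 0,T),$$
arriving at $\mathtt{use}(T)$. At this point each of $L_1,\dots,L_j$ is held by an ancestor. For each item of $T$, choose the `hyp` atom in the clause for `use` equal to the ancestor holding its block. Close it by a co-hyp node, whose SLD check is the co-fact.

At the node for $L_p$ it remains to derive $\mathtt{needs}(L_p,T_p)$, which has a finite proof tree, and $\mathtt{prove}(T_p)$. The latter is obtained recursively for the interval $[p+1,\mathit{end}(p)]$. The three assumptions hold by (b), by (a) and by construction. The recursion terminates, since the left endpoint increases. The whole derivation starts from the clause for $A_0$, with $T=[\mathtt{co}(A_0)]$ and the interval $[1,t]$.

Let $c(p)$ be the number of co-step `hyp` nodes created for $L_p$. Then
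$$c(p)=1+\sum_{i\text{ encloses }p}c(i).$$
Let $i_1<\dots<i_d$ be the indices enclosing $p$. By (b), those enclosing $i_a$ are exactly $i_1,\dots,i_{a-1}$. By induction, $c(p)=2^d\le2^r$. Thus there are at most $2N^22^r$ such nodes.

Each of them accounts for $O(N^2)$ other nodes: the proof of `needs`, and the proofs of `nat` and `use` belonging to its `prove` child. The top call of `prove` adds $O(N^2)$ nodes. This gives the bound on size.

Finally, $L_p$ and $T_p$ together contain at most $\kappa k$ data constants. The data constants in a clause instance come from at most three such pairs, or from one clause instance of the certificate. This gives the bound on width. ∎

## 4 Lower bounds

Let $\langle P_{\mathtt{tree}},C_{\mathtt{tree}}\rangle$ be the program of Sect. 1. A program with co-facts $\langle Q,C\rangle$ is *sound for* `tree` if the following holds for every database $D$ of `node` facts and every data constant $a$:

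> if $\mathtt{tree}(a)$ has a derivation in $\langle Q\cup D,C\rangle$, then $\mathtt{tree}(a)\in\mathit{Gen}(P_{\mathtt{tree}}\cup D,C_{\mathtt{tree}})$.

By Lemma 2.1(2), this covers every program with the same declarative meaning of `tree`, and in particular $\langle P^*_{\mathtt{tree}},C^*_{\mathtt{tree}}\rangle$. Completeness is not required.

A *binary graph* $G$ is a finite directed graph in which each vertex $v$ has a left successor $l(v)$ and a right successor $r(v)$, possibly equal. Its vertices are data constants, and they are all reachable from a *root* $v_0$. A *derivation on $G$* is a derivation of $\mathtt{tree}(v_0)$ with the database
$$D_G=\{\mathtt{node}(v,l(v),r(v))\mid v\text{ a vertex of }G\}.$$

If $G$ has $n$ vertices, then $\mathtt{tree}(v_0)$ has a certificate of size $n$ and width at most $3$, whose graph is $G$. Thus the transformed program has derivations on $G$ of width at most $9k$ and size $O(n^4(4n/w)^{\lceil w/k\rceil})$. The next two theorems show how little any other program can gain.

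**Theorem 4.1 (Lower bound on every graph).** *Let $\langle Q,C\rangle$ be sound for* `tree`*, and let $G$ be a binary graph with separation number $w$. Every derivation on $G$ of width at most $k$ has size at least $2^{w/k-2}$.*

**Theorem 4.2 (Tightness).** *There is an absolute constant $\delta>0$ with the following property. Let $w\ge20$ be a multiple of $10$, and let $n=2^aw$ for an integer $a\ge0$. Then there is a binary graph $G$ with $n$ vertices and separation number at most $w$ such that, for every program sound for* `tree` *and every $k\le\delta w$, each derivation on $G$ of width at most $k$ has size at least*
$$\tfrac12\,(2n/w)^{\delta w/k}.$$

For instance, take $a=0$. On these graphs, derivations of polynomial size need width $\Omega(n/\log n)$. By Theorem 3.2, width $O(n/\log n)$ is enough. We also get a characterization of the graphs on which short derivations exist.

**Corollary 4.1.** *For a class of binary graphs, the following are equivalent, where bounds are in terms of the number of vertices.*

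1. *Some program sound for* `tree` *has derivations of polylogarithmic width and quasi-polynomial size on all graphs of the class.*
2. *The separation number is polylogarithmic on the class.*
3. *The program $\langle P^*_{\mathtt{tree}},C^*_{\mathtt{tree}}\rangle$ has derivations of width at most $9$ and quasi-polynomial size on all graphs of the class.*

*Proof.* Point 1 implies point 2 by Theorem 4.1. Point 2 implies point 3 by Theorem 3.2 with $k=1$. Point 3 implies point 1 by soundness of the transformed program. ∎

We first derive both theorems from a single statement, which is proved afterwards.

**Refuges.** Let $\sigma$ range over sequences of at most $h$ sets, each of at most $k$ data constants. Let $F$ range over sets of at most $k$ data constants. A *refuge* of order $k$ and depth $h$ in $G$ assigns to each $\sigma$ and $F$ a nonempty set $K(\sigma,F)$ of vertices, such that:

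- $K(\sigma,F)$ induces a strongly connected subgraph, and is disjoint from $F$ and from all the sets in $\sigma$;
- $K(\sigma,F)\cap K(\sigma X,F')\ne\emptyset$, whenever both sets are defined.

Here $\sigma X$ is $\sigma$ extended by the set $X$. One can think of a robber who survives against a stack of $h$ groups of cops, and one further group which moves freely.

**Theorem 4.3.** *Let $\langle Q,C\rangle$ be sound for* `tree`*, and let the binary graph $G$ have a refuge of order $k$ and depth $h$. Every derivation on $G$ of width at most $k$ has size at least $2^h$.*

*Proof of Theorem 4.1.* Set $h=\lceil w/k\rceil-2$, so that $(h+1)k<w$. We may assume $h\geq0$.

By minimality of $w$, there is a set $W$ such that, whenever $|X|<w$, some SCC of $G-X$ contains more than half of $W$. Let $K(\sigma,F)$ be this component for $X=F\cup\bigcup\sigma$. Any two of these sets intersect. Hence they form a refuge, and Theorem 4.3 applies. ∎

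*Proof of Theorem 4.2.* We use the existence of cubic expanders [7]. There is $\gamma>0$ such that, for every even $q\ge4$, some cubic graph $E_q$ on $q$ vertices has at least $\gamma|U|$ edges leaving each set $U$ with $|U|\le q/2$. (The cited result covers large $q$. For the finitely many others, take any connected cubic graph and decrease $\gamma$.)

Set $\varepsilon=\gamma/(3+\gamma)$. Deleting fewer than $\varepsilon q$ vertices from $E_q$ leaves a component with more than $q/2$ vertices. Indeed, if deleting $X$ leaves none, then counting the edges from the components to $X$ gives $\gamma(q-|X|)\le3|X|$.

*The graph.* Set $q=w/5$ and $\delta=\varepsilon/30$. Let $L$ be the Cartesian product of $E_q$ with a path on $2^a$ vertices. It consists of $2^a$ copies of $E_q$, called *columns*, and has degree at most $5$.

To obtain $G$, replace each vertex of $L$ by a directed cycle of five left edges. Direct the five right edges of this cycle to the cycles of its neighbours, reaching each neighbour at least once. Then $G$ is strongly connected and has $n$ vertices, and any vertex can be taken as the root.

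For each set $W$, some column has at most half of $W$ on either side. Deleting its $5q=w$ vertices shows that the separation number is at most $w$.

A set of $k$ vertices of $G$ meets at most $k$ cycles, and the cycles of a connected subset of $L$ form a strongly connected subset of $G$. Hence, it is enough to build a refuge in $L$.

*The refuge.* Set $b=\lfloor\varepsilon q/(3k)\rfloor$ and $h=b(a+1)-1$. Since $k\le\delta w$, we have $b\ge\delta w/k\ge1$.

We assign to each $\sigma$ an interval $I(\sigma)$ of columns. The empty sequence gets all the columns. If the length of $\sigma X$ is not a multiple of $b$, then $I(\sigma X)=I(\sigma)$. Otherwise, $I(\sigma X)$ is a half of $I(\sigma)$ containing the fewest vertices of $X\cup\bigcup\sigma$. There are at most $a$ halvings, so the intervals are well defined.

By induction, when the length of $\sigma$ is a multiple of $b$, the interval $I(\sigma)$ contains at most $(bk+bk)/2=bk$ vertices of $\bigcup\sigma$. Therefore, for all $\sigma$ and $F$, it contains at most
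$$bk+(b-1)k+k=2bk<\varepsilon q$$
vertices of $F\cup\bigcup\sigma$. After deleting them, each column of $I(\sigma)$ has a component with more than $q/2$ vertices. Let $K(\sigma,F)$ be the union of these components.

Two subsets of $E_q$ with more than $q/2$ vertices intersect. Hence the components of adjacent columns are joined by an edge, and $K(\sigma,F)$ is connected. For the same reason, $K(\sigma,F)$ meets $K(\sigma X,F')$ in each column of $I(\sigma X)$.

By Theorem 4.3, the size is at least $2^h=\frac12(2^{a+1})^b\ge\frac12(2n/w)^{\delta w/k}$. ∎

**Unfolding a derivation.** For the rest of the section, fix a program sound for `tree`, and a derivation on $G$ of size $s$ and width at most $k$. Let $n$ be the number of vertices of $G$.

Let $\Delta$ be the directed graph on the nodes of the derivation, with an edge from each node to each of its children, and from each co-hyp node to its companion. For each edge from $y$ to $y'$, we have $\iota(y')\subseteq\beta(y)\cap\beta(y')$.

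Let $\mathcal U$ be the tree of finite walks in $\Delta$ from the root. A node $u$ of $\mathcal U$ is a *copy* of its last node $\bar u$. We write $\iota(u)$ and $\beta(u)$ for $\iota(\bar u)$ and $\beta(\bar u)$.

We now identify two occurrences of a constant only when the derivation forces us to. Consider the pairs $(u,x)$ with $x\in\beta(u)$. Identify $(u,x)$ with $(u',x)$ whenever $u'$ is a child of $u$ and $x\in\iota(u')$. The resulting equivalence classes are called *elements*.

The element $e$ containing $(u,x)$ *occurs at* $u$, and we set $\pi(e)=x$. The nodes at which $e$ occurs form a connected subtree of $\mathcal U$. If this subtree contains both $u$ and its parent, then $\pi(e)\in\iota(u)$.

Each copy of a leaf labelled by a fact of $D_G$ gives a *lifted fact*, that is, the triple $(e,e_1,e_2)$ of elements occurring there as the arguments of the fact. Every element has *rank at least $0$*. An element $e$ has *rank at least $d+1$* if there is a lifted fact $(e,e_1,e_2)$ where both $e_1$ and $e_2$ have rank at least $d$. The *rank* of $e$ is the supremum of such lower bounds.

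Let $e_0$ be the element which occurs at the root, with $\pi(e_0)=v_0$. The next lemma is the only place where soundness is used.

**Lemma 4.1.** *The rank of $e_0$ is infinite.*

*Proof.* Suppose that it is $d-1$, for an integer $d\ge1$. Take distinct data constants $c_0,\dots,c_d$, and set $f(e)=c_{\min(\mathrm{rank}(e),d)}$. For each node $u$ of $\mathcal U$, let $A_u$ be the label of $\bar u$, with each data constant $x$ replaced by the image under $f$ of the element containing $(u,x)$. There are finitely many such atoms. Let $D'$ be the database consisting of the extensional ones.

Data constants do not occur in $Q$ or $C$, so replacing them in a clause instance gives another instance. Moreover, the replacements at $u$ and at a child $u'$ agree on the label of $u'$. Hence:

- if $\bar u$ is a co-step or step node, then $A_u$ is the head of an instance of a clause of $Q\cup D'$, respectively $Q\cup D'\cup C$, whose body consists of the atoms at the children of $u$;
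- if $\bar u$ is a co-hyp node, then both children of $u$ carry the atom $A_u$.

It follows that $\{A_u\mid\bar u\text{ is a co-step node}\}$ is consistent for $Q\cup D'$. It is also bounded: below $u$, follow only the tree edges of the derivation, as in Lemma 2.1(1). By Lemma 2.1(3), $\mathtt{tree}(c_{d-1})$ has a derivation with the database $D'$.

On the other hand, by the definition of rank, each fact $\mathtt{node}(c_i,c_j,c_{j'})\in D'$ with $i<d$ satisfies $\min(j,j')<i$. By induction on $i$, no atom $\mathtt{tree}(c_i)$ with $i<d$ belongs to a consistent set for $P_{\mathtt{tree}}\cup D'$. This contradicts soundness. ∎

The database $D_G$ has exactly one fact for each vertex. Hence, if $e$ has rank at least $d+m$, every walk of length $m$ in $G$ from $\pi(e)$ has a *lift*. This is a sequence of elements which starts at $e$ and is mapped to the walk by $\pi$. Consecutive elements occur at a common node of $\mathcal U$, and the last one has rank at least $d$.

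**Lemma 4.2.** *Each SCC $S$ of an induced subgraph of $\Delta$ contains a node $z$ such that every SCC of $\Delta[S\setminus\{z\}]$ has at most $|S|/2$ nodes.*

*Proof.* First, every strongly connected set $S'$ is connected in the derivation tree. To see this, take $y\in S'$ of least depth, and follow a walk from $y$ inside $S'$. By induction, the current node is a descendant of $y$, and the tree path from $y$ to it lies in $S'$. Indeed, a tree edge extends this path. An edge to a companion leads to an ancestor which is not higher than $y$, hence to a node of the path.

Thus $S$ is a subtree. Choose $z$ so that removing it leaves subtrees with at most $|S|/2$ nodes. Each SCC of $\Delta[S\setminus\{z\}]$ lies in one of them. ∎

**Following the robber.** Fix a refuge $K$ of order $k$ and depth $h$. For a sequence $Z=(z_1,\dots,z_j)$ of nodes of $\Delta$, set $\sigma_Z=(\beta(z_1),\dots,\beta(z_j))$.

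For $u\in\mathcal U$ with $\bar u\notin Z$, let $R_Z(u)$ be the set of nodes reached by going down from $u$ without meeting a copy of a node of $Z$. This set includes $u$. An element $e$ which occurs both inside and outside $R_Z(u)$ occurs at both ends of an edge leaving this set. Therefore $\pi(e)\in\iota(u)\cup\bigcup\sigma_Z$. This gives the following property.

> (∗) If a walk in $G$ avoids $\iota(u)\cup\bigcup\sigma_Z$, and a lift of it starts with an element occurring in $R_Z(u)$, then all elements of the lift occur only in $R_Z(u)$.

A *position* is a tuple $(Z,u,e,F)$, with $Z$ of length at most $h$, $|F|\le k$ and $\bar u\notin Z$, such that
$$e\text{ occurs in }R_Z(u),\qquad \iota(u)\subseteq F\cup\textstyle\bigcup\sigma_Z,\qquad \pi(e)\in K(\sigma_Z,F).$$
We call $\bar u$ the *pointer* of the position.

**Lemma 4.3.** *The following moves are possible from a position whose element has rank at least $d+n$. They lead to a position whose element has rank at least $d$.*

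- ***Push $z$.*** *From $(Z,u,e,F)$, with $Z$ of length less than $h$, to some $(Zz,u',e',F)$ whose pointer is reachable from $\bar u$ in $\Delta-Z$.*
- ***Pop.*** *From $(Zz,u,e,F)$ to some $(Z,u,e',F')$.*

*Proof.* For a push, take a walk of length less than $n$ inside $K(\sigma_Z,F)$, from $\pi(e)$ to a vertex which is also in $K(\sigma_{Zz},F)$. Lift it, and let $e'$ be the last element. By (∗), $e'$ occurs at some $u''\in R_Z(u)$. Since $\pi(e')\notin\beta(z)$, the node $u''$ is not a copy of $z$.

If the path from $u$ to $u''$ contains no copy of $z$, set $u'=u$. Otherwise, let $u'$ be the node following the last such copy, so that $\iota(u')\subseteq\beta(z)$. In both cases $u''\in R_{Zz}(u')$, and $(Zz,u',e',F)$ is a position. The path from $u$ to $u'$ projects to a walk in $\Delta-Z$.

For a pop, set $F'=\iota(u)$. Take a walk of length less than $n$ inside $K(\sigma_{Zz},F)$, from $\pi(e)$ to a vertex which is also in $K(\sigma_Z,F')$. By (∗), the last element $e'$ of its lift occurs in $R_{Zz}(u)\subseteq R_Z(u)$. ∎

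Set $m_0=0$ and $m_{j+1}=s\,m_j+2$.

**Lemma 4.4.** *Let $(Z,u,e,F)$ be a position, where $Z$ has length at most $h-j$ and $e$ has rank at least $nm_j$. Suppose that the SCC $S$ of $\bar u$ in $\Delta-Z$ has fewer than $2^j$ nodes. Then at most $m_j$ moves lead to a position with the same $Z$, whose pointer is outside $S$ and is reachable from $\bar u$ in $\Delta-Z$.*

*Proof.* By induction on $j$. The case $j=0$ is vacuous.

For $j+1$, choose $z\in S$ by Lemma 4.2, and push it. As long as the pointer is in $S$, its SCC in $\Delta-Zz$ has fewer than $2^j$ nodes. By the inductive hypothesis, at most $m_j$ moves take the pointer out of this component, along a walk in $\Delta-Zz$. Such walks cannot return to a component which they have left. Hence, after at most $s$ repetitions the pointer is outside $S$, and we pop.

At most $m_{j+1}$ moves have been made, so the rank suffices for all of them. ∎

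*Proof of Theorem 4.3.* Suppose that $s<2^h$. Let $Z$ be empty, let $u$ be the root of $\mathcal U$, and set $F=\iota(u)$, so that $R_Z(u)=\mathcal U$. By Lemma 4.1, a walk from $v_0$ to $K(\sigma_Z,F)$ has a lift ending in an element $e$ of rank at least $snm_h$. Then $(Z,u,e,F)$ is a position.

Every SCC of $\Delta$ has fewer than $2^h$ nodes, so Lemma 4.4 can be applied $s$ times in a row, with $j=h$. We obtain a walk in $\Delta$ which visits $s+1$ distinct SCCs. This is impossible, since $\Delta$ has $s$ nodes. ∎

## 5 Programs without co-facts

The transformation of Sect. 3 introduces a co-fact even when the original program has none. We show that this cannot be avoided. Consider the following inductive program.

```prolog
fin(X) :- leaf(X).
fin(X) :- node(X,Y,Z), fin(Y), fin(Z).
```

Soundness for `fin` is defined as for `tree`, over all databases of `leaf` and `node` facts.

For $q\ge2$, the database $D_q$ has layers $0,\dots,q$, each with $q$ vertices. The vertices of layer $q$ satisfy `leaf`. Each vertex $x$ of a layer $j<q$ has a private chain $x=x_1,x_2,\dots,x_{q-1}$, with the facts
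$$\mathtt{node}(x_i,y_i,x_{i+1})\quad(1\le i<q-1),\qquad\mathtt{node}(x_{q-1},y_{q-1},y_q),$$
where $y_1,\dots,y_q$ are the vertices of layer $j+1$.

We call this chain the *cluster* of $x$. The cluster of a leaf is the leaf itself. The database has $n\le q^3$ constants. Fix a vertex $v_0$ in layer $0$.

**Theorem 5.1.** *With the database $D_q$:*

1. *the transformed program has a derivation of $\mathtt{fin}(v_0)$ of width at most $9$ and size $O(n^4)$;*
2. *in every program $\langle Q,\emptyset\rangle$ sound for* `fin`*, each derivation of $\mathtt{fin}(v_0)$ of width at most $k$ has size at least $2^{\lfloor q/k\rfloor-1}$.*

*Proof.* The atoms $\mathtt{fin}(x)$, for all constants $x$ of $D_q$, form a certificate of size $n$ and width $3$ with an acyclic graph. Thus point 1 follows from Theorem 3.2.

For point 2, by Lemma 2.1(1) we may assume that the derivation is a finite proof tree, of size $s$. Define elements and lifted facts on this tree as in Sect. 4, including the lifted `leaf` facts. There are finitely many elements. Naming them by distinct data constants gives a database $D'$, and a proof tree for $\mathtt{fin}(e_0)$ in $Q\cup D'$.

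Call an element *good* if it satisfies the original predicate `fin` in $D'$. By soundness, $e_0$ is good. Each constant of $D_q$ is the first argument of exactly one fact. Hence, every walk from $\pi(e)$, with $e$ good, lifts to a sequence of good elements.

Set $h=\lfloor q/k\rfloor-1$, and suppose that $s<2^h$. For $j=0,\dots,h$, we construct:

- nodes $z_1,\dots,z_j$, and a component $Y_j$ of the tree without these nodes, with $|Y_j|\le s/2^j$;
- a good element $e_j$ occurring in $Y_j$, such that $\pi(e_j)$ is a vertex of layer $j$ whose cluster avoids $\beta(z_1),\dots,\beta(z_j)$.

We start with the whole tree and $e_0$. For $j<h$, choose $z_{j+1}\in Y_j$ whose removal leaves parts of $Y_j$ with at most $|Y_j|/2$ nodes. The first $j+1$ bags contain at most $hk<q$ constants. Hence, the cluster of some vertex $x$ of layer $j+1$ avoids all of them.

The path from $\pi(e_j)$ through its cluster to $x$ avoids the first $j$ bags. An element occurring both inside and outside $Y_j$ occurs at one of $z_1,\dots,z_j$, so the lift of this path stays in $Y_j$. Let $e_{j+1}$ be its last element. It occurs at a node of $Y_j$ other than $z_{j+1}$. Let $Y_{j+1}$ be the part containing that node.

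In the end $Y_h$ is nonempty and has at most $s/2^h<1$ nodes, a contradiction. ∎

## 6 Conclusion

We have compared proofs by bounded coinduction with derivations by resolution, when the program may be rewritten and the amount of data in a clause instance is limited. Coinductive hypotheses can simulate the sharing of finite proofs at polynomial cost. What they cannot simulate cheaply is highly connected cyclic sharing. For the predicate `tree` and programs sound on all databases, the worst-case cost at width $\Theta(k)$ is $(2n/w)^{\Theta(w/k)}$, up to a polynomial factor, in the range of Theorem 4.2.

Resolution with ancestor hypotheses is due to Simon et al. [19], and its big-step form to Ancona and Dovier [5]. The extension to co-facts is given in [3], where the cost of building two proof trees is pointed out, and completeness for finite consistent sets is proved in [9]. Exponential behaviour of local hypotheses is known for particular sets of rules, notably for recursive subtyping [11] and session subtyping [20]. The remedy in those works, as in the tabled implementation of coinduction in [16], is to change the algorithm. To our knowledge, neither the simulation of tabling inside the calculus, nor lower bounds against all programs, have been considered for these calculi.

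The size of finite proof trees in Datalog was studied by Ullman and Van Gelder [21]. Lower bounds against all Datalog programs for a query go back to Afrati, Cosmadakis and Yannakakis [1, 2], and separating the occurrences of a constant in a proof tree is standard in that setting. Point 2 of Theorem 5.1 is an argument of this kind, combined with a pebbling argument in the style of Dymond and Tompa [10].

The closest precedents for Sect. 4 come from formal language theory. McNaughton [17] bounds star height from below by cycle rank, through the lifting of walks. Gruber and Holzer [14] derive lower bounds on the size of regular expressions from separators. Berwanger, Grädel and Lenzi [6] bound the number of variables in $\mu$-calculus formulas describing a graph. In these settings a formula follows one current vertex. Here an atom can hold $k$ vertices and arbitrary terms, and a lifted walk can move up as well as down in the unfolded derivation. The pointer and the free group of cops deal with this difference.

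Refuges are a variant of havens [15], adapted to a stack discipline as in LIFO-search [12]. Schedules are a form of Bourdoncle's weak topological orders [8]. The recursion in Lemma 3.1 is the separator bound on cycle rank [13], with vertices grouped into blocks.

Some questions remain. On an individual graph, the exponents in Theorems 3.2 and 4.1 differ by a factor of order $\log(4n/w)$, and we do not know a parameter which determines the best size on every graph up to a polynomial. Moreover, the transformed program guesses its schedule, so an implementation would have to compute one.

Finally, Lemma 4.1 uses a database in which a vertex may have several `node` facts. If the input is promised to be functional, as a rational term is, a program can refer to a vertex by a path leading to it, at no cost in width. Lower bounds for such inputs would need a different measure, or a restriction on the terms which programs may build.

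## References

1. F. Afrati and S. Cosmadakis. Expressiveness of restricted recursive queries. *STOC*, 113–126, 1989.
2. F. Afrati, S. Cosmadakis and M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51(2), 177–196, 1995.
3. D. Ancona, F. Dagnino and E. Zucca. Extending coinductive logic programming with co-facts. *CoALP-Ty'16*, EPTCS, 2017. arXiv:1709.04901.
4. D. Ancona, F. Dagnino and E. Zucca. Generalizing inference systems by coaxioms. *ESOP*, LNCS 10201, 29–55, 2017.
5. D. Ancona and A. Dovier. A theoretical perspective of coinductive logic programming. *Fundamenta Informaticae* 140(3–4), 221–246, 2015.
6. D. Berwanger, E. Grädel and G. Lenzi. The variable hierarchy of the μ-calculus is strict. *Theory Comput. Syst.* 40(4), 2007.
7. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
8. F. Bourdoncle. Efficient chaotic iteration strategies with widenings. *Formal Methods in Programming and Their Applications*, LNCS 735, 1993.
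9. F. Dagnino, D. Ancona and E. Zucca. Flexible coinductive logic programming. *Theory Pract. Log. Program.* 20(6), 2020. arXiv:2008.02140.
10. P. Dymond and M. Tompa. Speedups of deterministic machines by synchronous parallel machines. *J. Comput. Syst. Sci.* 30(2), 1985.
11. V. Gapeyev, M. Levin and B. Pierce. Recursive subtyping revealed. *J. Funct. Program.* 12(6), 2002.
12. A. Giannopoulou, P. Hunter and D. Thilikos. LIFO-search: a min–max theorem and a searching game for cycle-rank and tree-depth. *Discrete Appl. Math.* 160(15), 2012.
13. H. Gruber. Digraph complexity measures and applications in formal language theory. *Discrete Math. Theor. Comput. Sci.* 14(2), 2012. arXiv:1111.5357.
14. H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP*, 2008.
15. T. Johnson, N. Robertson, P. Seymour and R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B* 82(1), 2001.
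16. T. Mantadelis, R. Rocha and P. Moura. Tabling, rational terms, and coinduction finally together! *Theory Pract. Log. Program.* 14, 2014. arXiv:1405.2794.
17. R. McNaughton. The loop complexity of pure-group events. *Information and Control* 11, 1967.
18. B. Reed. Introducing directed tree width. *Electron. Notes Discrete Math.* 3, 1999.
19. L. Simon, A. Mallya, A. Bansal and G. Gupta. Coinductive logic programming. *ICLP*, LNCS 4079, 330–345, 2006.
20. T. Udomsrirungruang and N. Yoshida. Three subtyping algorithms for binary session types and their complexity analyses. arXiv:2404.05480, 2024.
21. J. Ullman and A. Van Gelder. Parallel complexity of logical query programs. *Algorithmica* 3, 1988.
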